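\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Graph identifiability without shared noise and optimal cohort sizes
for structured process convolution models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background:}
StructGP describes irregularly sampled time series by Gaussian convolution
filters supported on a directed acyclic graph. Lerner et al.\ proved that this
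graph remains identifiable after internal standardization if all tasks share one
raw noise variance. Their analysis does not cover task-specific noise, unknown
latent-pathway filters, or finite cohorts.

\medskip\noindent\textbf{Results:}
We determine all filters that generate a given observation law when the task
scales, the noise variances and the pathway filters are all unknown. This gives
a necessary and sufficient condition for graph identifiability. In particular,
shared noise is unnecessary if no edge has exactly the lengthscale of its
target's self-filter. For arbitrary lengthscales and almost all amplitudes, the
condition reduces to the absence of a reversible edge. For prescribed amplitudes,
deciding it is coNP-complete. We then consider $k$ tasks in independent subjects,
with edge amplitudes at least $\beta$ and error probability $\delta$. For bounded
in-degree and depth, the minimax cohort size has order $\beta^{-4}\log(k/\delta)$
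under shared noise, and $(\beta\Delta)^{-4}\log(k/\delta)$ under task-specific
noise with a lengthscale gap $\Delta$. A polynomial-time estimator attains both
rates from three visits per subject. In both settings the required cohort size
grows exponentially with the depth of the graph.

\medskip\noindent\textbf{Conclusion:}
Lengthscale differences can replace the shared-noise assumption, at a cost of
order $\Delta^{-4}$ in cohort size. Unknown latent pathways create no further
ambiguity in the graph.
\end{abstract}

\section{Introduction}

The variables in a hospital record are measured in very different ways. Blood
pressure comes from a bedside monitor, creatinine from a laboratory assay, and
drug doses from charted infusion rates. Their units and their precision are
unrelated. A dependency graph learned from such records is easier to trust if its
arrows do not rest on a comparison of noise levels between variables.

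Process convolutions~\cite{higdon,boyle} provide multi-task Gaussian processes
that can be evaluated at arbitrary times. StructGP~\cite{lerner25,lerner26}
restricts the matrix of convolution filters to a directed acyclic graph (DAG), and
LP-StructGP~\cite{lerner26} adds latent pathways common to several subjects.
Lerner et al.~\cite[Section~S3.2]{lerner26} proved that the graph of the
internally standardized model is identifiable when the raw noise variance is
positive and the same for all tasks. They note that their argument fails for
task-specific noise, although that variant gave the lowest average short-term
error among their Gaussian process models. For LP-StructGP they compare only
models with identical pathway filters~\cite[Section~S3.3]{lerner26}, whereas in
practice these filters are learned. They also leave finite-sample recovery open.
We know of no later result on these questions.

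In this work, we ask what the observation law determines once these restrictions
are removed, and how many subjects are needed to recover it. There are two
contributions: (i) a complete description of observational equivalence for
StructGP and LP-StructGP, which has the shared-noise theorem as a special case,
and (ii) upper and lower bounds on the cohort size for StructGP, which match for
graphs of bounded in-degree and depth. All proofs are in the Analysis section at
the end of the paper.

\section{Methods}

\subsection{Structured process convolution models}

\subsubsection{StructGP: task-specific scales and noise}

Let $V=\{1,\dots,k\}$ index the tasks. A \emph{filter} is a $k\times k$ matrix
function
\[
 H_{vu}(t)=S_{vu}\exp(-t^2/\ell_{vu}),\qquad \ell_{vu}>0,\quad S_{vv}>0,
\]
whose graph $\G_H$ is acyclic. This graph has an edge $u\to v$ when $u\ne v$ and
$S_{vu}\neq0$. Filters are compared as functions, so the lengthscale of a zero
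entry is ignored. For standard white noise $\mathbf w$, the process $H*\mathbf w$
has covariance
\begin{equation}\label{eq:cov}
 K_{vw}(\tau)=\sum_{u}S_{vu}S_{wu}
 \sqrt{\frac{\pi\ell_{vu}\ell_{wu}}{\ell_{vu}+\ell_{wu}}}
 \exp\Big(-\frac{\tau^2}{\ell_{vu}+\ell_{wu}}\Big).
\end{equation}
Each measurement of task $v$ carries independent $\mathcal N(0,\sigma_v^2)$ noise,
with $\sigma_v\ge0$.

The raw model of~\cite{lerner26} has $S_{vv}=1$. Internal standardization, adapted
there from~\cite{ormaniec}, divides each task and its noise by a constant so that
$K_{vv}(0)=1$. Both versions belong to our class, and the raw noise level of task
$v$ is $\sigma_v/S_{vv}$. The \emph{shared-noise} assumption is therefore
$\sigma_v=\sigma S_{vv}$ for a single unknown $\sigma>0$.

\subsubsection{LP-StructGP: unknown pathway filters}

With $p$ latent pathways, the noise-free trajectory of subject $i$ is
\[
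 \mathbf Y_i=H*\mathbf w_i+\sum_{a=1}^p g_{ia}*H*\mathbf w^{(a)},\qquad
 g_{ia}(t)=\alpha_{ia}\exp\big(-(t-t_{ia})^2/\lambda_{ia}\big).
\]
The white noises are independent, $\lambda_{ia}>0$, and the gates $\alpha_{ia}>0$
sum to one over $a$. StructGP is the case $p=0$. We write
$\theta=(H,(\sigma_v),(g_{ia}))$. Two competing parameters may differ in every
component, including the number of pathways, subject to a common bound
$p\le\bar p$.

The \emph{lag} between two measurements on one subject is the absolute difference
of their times. We call a design \emph{rich} if, for some subject, every pair of
tasks $(v,w)$, including $v=w$, is observed at $2k(\bar p+1)$ distinct nonzero
lags. When $\bar p=0$, the lags may be pooled over subjects. The graph is
\emph{identifiable at $\theta$} if every parameter with the same observation law
has the same graph.

\subsection{Lengthscale blocks and admissible orderings}

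Let $e_1,\dots,e_k$ be the standard basis of $\R^k$. We split row $v$ of the
amplitude matrix into \emph{blocks} according to lengthscale:
\[
 s_{v,\ell}=\sum_{u:\,\ell_{vu}=\ell}S_{vu}e_u,\qquad b_v=s_{v,\ell_{vv}}.
\]
We call $b_v$ the \emph{self block}. An edge $u\to v$ is \emph{tied} if
$\ell_{vu}=\ell_{vv}$, that is, if it contributes to $b_v$. The vectors $b_v$ form
a basis of $\R^k$, because in a topological order they are the rows of a
triangular matrix with positive diagonal.

Given a total ordering $\prec$ of $V$, let $(q_v)$ be the Gram--Schmidt
orthonormalization of $(b_v)$ in that order. Let $Q_\prec$ be the orthogonal matrix
whose column $v$ is $q_v$.

\begin{definition}[Admissible ordering]
The ordering $\prec$ is \emph{admissible} for $H$ if
\begin{itemize}
 \item[(A1)] $s_{v,\ell}\in\spn\{b_u:u\prec v\}$ for all $v$ and all
 $\ell\ne\ell_{vv}$;
 \item[(A2)] for all $u$ and $v$, at most one $\ell$ satisfies
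 $\ip{s_{v,\ell}}{q_u}\ne0$.
\end{itemize}
\end{definition}

\begin{definition}[Reversible edge]
An edge $u\to v$ is \emph{reversible} if
\begin{itemize}
 \item[(R1)] it is tied;
 \item[(R2)] it is the only directed path from $u$ to $v$;
 \item[(R3)] $\ell_{wu}=\ell_{wv}$ for every common child $w$ of $u$ and $v$.
\end{itemize}
\end{definition}

\subsection{Learning from irregular observations}\label{sec:learning}

\subsubsection{Parameter classes and designs}

For the finite-sample results, subjects are independent ($p=0$). Fix $B\ge3$,
integers $k\ge2$ and $d,D\ge1$, and $\beta,\Delta\in(0,1/2]$. We consider
parameters with
\[
 \ell_{vu},\,S_{vv}\in[1/B,B],\qquad \sigma_v\le B^2,\qquad
 \beta\le|S_{vu}|\le B\ \text{ on every edge},
\]
whose graph has in-degree at most $d$ and no directed path with more than $D$
edges. We study two subclasses, each with its own signal strength $\gamma$:
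\begin{align*}
 \Theta_{\rm gap}&:\ \ |\ell_{vu}-\ell_{vv}|\ge\Delta\text{ on every edge }u\to v,
 &\gamma&=\beta^2\Delta^2;\\
 \Theta_{\rm sh}&:\ \ \sigma_v=\sigma S_{vv}\text{ for an unknown }\sigma\in[1/B,B],
 &\gamma&=\beta^2.
\end{align*}

Measurement times are deterministic. Random times that are independent of the
processes and the noise are handled by conditioning. Fix three disjoint compact
intervals $W_1<W_2<W_3$ in $(0,\infty)$, possibly single points, which we call
\emph{windows}. A design is \emph{$n$-covering} if, for every pair $(v,w)$,
including $v=w$, and every $j$, at least $n$ subjects have measurements of $v$ and
$w$ with lag in $W_j$. No subject needs to be observed on all tasks.

\subsubsection{A three-window estimator}

For each $(v,w,j)$, choose $n$ such subjects and one pair of measurements from
each. Let $\widehat y_{vw,j}$ be the average of the $n$ products, and let
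$\mu_{vw,j}$ be the empirical distribution of their lags. Let $\widehat y_{v,0}$ be
the average of $n$ squared measurements of $v$ from distinct subjects.

We represent a filter entry by a point $h=(S,\ell)$ of
$\mathcal B=[-B,B]\times[1/B,B]$, and a zero entry by $(0,1)$. Define vectors in
$\R^3$ by
\[
 \psi_{vw}(L)=\Big(L^{-1/2}\!\int e^{-\tau^2/L}\mu_{vw,j}(d\tau)\Big)_{j=1}^3,
 \qquad
 \Psi_{vw}(h,h')=SS'\sqrt{\pi\ell\ell'}\,\psi_{vw}(\ell+\ell').
\]
By~\eqref{eq:cov}, $\mathbb E\,\widehat y_{vw}=\sum_u\Psi_{vw}(h_{vu},h_{wu})$.

The estimator removes roots layer by layer, following the deflation used in the
population proof of~\cite[Section~S3.1]{lerner26}. Each minimization below is an
exhaustive search over a two-dimensional grid of mesh $n^{-1/2}$, and $\kappa>0$ is
a constant. Start with $R=V$ and repeat the following steps until $R$ is empty.
\begin{enumerate}
 \item For $v,w\in R$, compute
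 $\widehat z_{vw}=\widehat y_{vw}-\sum_{u\notin R}
 \Psi_{vw}(\widehat h_{vu},\widehat h_{wu})$.
 \item For $v\in R$, let $\widehat h_{vv}$ minimize
 $|\widehat z_{vv}-\Psi_{vv}(h,h)|$ over $h\in[1/B,B]^2$, and let $T_v$ be the
 minimum. Put $R_0=\{v\in R:T_v\le\kappa\gamma\}$. Stop if $R_0$ is empty.
 \item For the class $\Theta_{\rm sh}$ only, compute for $v\in R_0$
 \[
  \widehat\rho_v=\widehat S_{vv}^{-2}\Big(\widehat y_{v,0}
  -\sum_{u\in(V\setminus R)\cup\{v\}}\widehat S_{vu}^2
  \sqrt{\pi\widehat\ell_{vu}/2}\Big).
 \]
 Keep in $R_0$ the tasks for which $\widehat\rho_v$ is within $\beta^2/(4B^4)$ of
 the largest of these values.
 \item For $r\in R_0$ and $v\in R\setminus R_0$, let $\widehat h_{vr}$ minimize
 $|\widehat z_{vr}-\Psi_{vr}(h,\widehat h_{rr})|$ over $h\in\mathcal B$. Declare
 the edge $r\to v$ if $|\widehat S_{vr}|\ge\beta/2$. Otherwise set
 $\widehat h_{vr}=(0,1)$. Then remove $R_0$ from $R$.
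\end{enumerate}
Once the measurements have been chosen, the number of elementary operations is
polynomial in $k$ and $n$.

\section{Results}

\subsection{Population identifiability}

\begin{theorem}[Observational equivalence]\label{thm:main}
Let the design be rich, and let $\theta$ be a StructGP or LP-StructGP parameter
with filter $H$. A filter $H'$ belongs to a parameter $\theta'$ with the same
observation law if and only if
\[
 H'=HQ_\prec\quad\text{for an ordering $\prec$ that is admissible for $H$.}
\]
Every such $\theta'$ has $\sigma'_v=\sigma_v$ and $\ell'_{vv}=\ell_{vv}$ for all
$v$. Moreover, $H'=H$ if $\prec$ is a topological order of $\G_H$, and
$\G_{H'}\ne\G_H$ otherwise. Hence the graph is identifiable at $\theta$ if and only
if every admissible ordering is topological.
\end{theorem}

The filters $H$ and $HQ_\prec$ have the same covariance~\eqref{eq:cov}. The theorem
therefore holds unchanged if both models are required to be internally
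standardized. The criterion does not involve the noise variances or the pathway
filters.

\begin{corollary}[Sufficient conditions]\label{cor:suff}
Let $\theta$ and $\theta'$ have the same observation law on a rich design. If no
tied edge of $H$ is incident to $u$, then $H$ and $H'$ have the same column $u$.
Furthermore, $H'=H$ under any one of the following conditions.
\begin{itemize}
 \item[(a)] $H$ has no tied edge.
 \item[(b)] The tasks are partitioned into groups, each tied edge of $H$ lies
 within a group, and in each model the raw noise level is positive and constant on
 every group with at least two tasks.
 \item[(c)] $S'_{vv}=S_{vv}$ for all $v$, as in the raw model.
\end{itemize}
\end{corollary}

The shared-noise theorem of~\cite{lerner26} is case (b) with a single group and
$\bar p=0$. Case (c) removes the requirement of fixed pathway filters from their
LP-StructGP result. Case (a) assumes nothing about the noise or about the
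competing filter. The next theorem treats tied edges when the noise is
unrestricted.

\begin{theorem}[Graphical criterion]\label{thm:generic}
Let the design be rich. In (a) and (b), fix a DAG together with arbitrary
lengthscales on its edges and self-filters.
\begin{itemize}
 \item[(a)] If some edge is reversible, the graph is not identifiable, whatever
 the nonzero amplitudes.
 \item[(b)] If no edge is reversible, the graph is identifiable for
 Lebesgue-almost all amplitudes.
 \item[(c)] Deciding identifiability for a filter with given rational parameters
 is coNP-complete. This remains so for amplitudes in $\{-1,0,1\}$ and lengthscales
 in $\{1,2,3\}$.
\end{itemize}
\end{theorem}

By (c), no polynomial-time criterion can also handle the exceptional amplitudes in
(b), unless $\mathrm P=\mathrm{NP}$. The pathway parameters themselves are
identifiable for almost all pathway lengthscales, up to relabeling and one time
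origin per pathway (Proposition~\ref{prop:path}).

\subsection{Finite-sample graph recovery}

\begin{theorem}[Cohort size]\label{thm:rate}
Let $\Theta$ be $\Theta_{\rm gap}$ or $\Theta_{\rm sh}$, with the corresponding
$\gamma$, and let $0<\delta\le1/24$.
\begin{itemize}
 \item[(a)] There are $\kappa,C>0$, depending only on $B$, $d$ and the windows,
 with the following property. On any $n$-covering design with
 \[
  n\ge C^{D+1}\gamma^{-2}\log(k/\delta),
 \]
 the three-window estimator returns $\G_H$ with probability at least $1-\delta$,
 for every $\theta\in\Theta$.
 \item[(b)] Consider any design with $N$ subjects and at most $m$ measurements per
 subject and task. If some estimator returns $\G_H$ with probability at least
 $1-\delta$ for every internally standardized $\theta\in\Theta$, then
 \[
  N\ge\frac{1}{64m^2\gamma^2}\log\frac{k}{24\delta}.
 \]
 \item[(c)] Suppose that $d\ge3$ and $k\ge2D+2$. If the estimator in (b) has this
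 guarantee for every $\theta\in\Theta$, then also
 \[
  N\ge\frac{4^D}{144m^2}\log\frac1{4\delta}.
 \]
\end{itemize}
\end{theorem}

\begin{corollary}[Three visits]\label{cor:visits}
Suppose that all tasks are measured in every subject at three fixed times whose
three lags are distinct. For fixed $B$, $d$, $D$ and visit times, the minimax
number of subjects is of order
\[
 (\beta\Delta)^{-4}\log(k/\delta)\ \text{ on }\Theta_{\rm gap},\qquad
 \beta^{-4}\log(k/\delta)\ \text{ on }\Theta_{\rm sh}.
\]
With only two fixed visit times, no number of subjects suffices on
$\Theta_{\rm gap}$.
\end{corollary}

\section{Discussion}

Two kinds of information can orient an edge. The variance of a task can exceed
what its noise level predicts, which is the mechanism behind the shared-noise
theorem. Its autocovariance can also mix several time scales, and this is
unaffected by units or noise. Theorem~\ref{thm:main} describes exactly what the
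time scales determine on their own.

The way in which lengthscales are pooled therefore matters. The simulations
of~\cite{lerner26} draw one lengthscale per source from a continuous distribution.
Almost surely no edge is then tied, and the shared-noise assumption can be
dropped. The simulations of~\cite{lerner25} use one lengthscale per target. Every
graph with an edge then has a reversible edge, so some restriction on the
self-amplitudes or on the noise is unavoidable.

Theorem~\ref{thm:rate}(c) shows a limit of population results. Even with shared
noise, in-degree three and all edge amplitudes at least $1/2$ in absolute value,
an identifiable graph can require a number of subjects exponential in $k$.

\subsection{Related Work}

The closest work is~\cite{lerner26}. We take from it the model, the use of linear
independence of exponentials, the deflation of roots, and the fact that pathways
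multiply the spectrum by a scalar function.

For linear Gaussian structural equation models, equal error variances identify the
DAG~\cite{peters}. They lead to top-down ordering algorithms~\cite{cdw} and to
optimal sample sizes~\cite{gao}. The grouping in Corollary~\ref{cor:suff}(b)
follows the partial homoscedasticity of Wu and Drton~\cite{wu}. Our reversible
edges are modeled on Chickering's covered edges~\cite{chickering}, and orthogonal
transformations were used to study equivalence of directed graphs
in~\cite{ghassami}. Those results concern structural coefficients of random
vectors and do not involve lengthscales.

Distinct source spectra are a classical route to
identifiability~\cite{belouchrani}. They have been used for the linear model of
coregionalization~\cite{alie}, and by Roy, Roy and Ghosal~\cite{roy} for a
contemporaneous DAG with linearly independent residual spectra. In these models
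the mixing matrix does not depend on frequency, which corresponds here to one
lengthscale per source. We allow one lengthscale per edge, with any pattern of
coincidences.

Proposition~\ref{prop:rigid} below is an analogue, for sums of real exponentials,
of the uniqueness of rational spectral factors up to a constant unitary
matrix~\cite{youla}. Lemma~\ref{lem:stab} uses the nonnegative interpolants of
Chebyshev systems~\cite{karlin}. The fourth power of $\Delta$ has the same origin
as the $n^{-1/4}$ rate for a two-component mixture close to a single
component~\cite{chen}.

\section{Limitations and perspectives}

The analysis assumes correctly specified Gaussian filters and noninformative
measurement times. It gives the graph no causal meaning, and we report no
experiments. The LP-StructGP results are population statements, since
Theorem~\ref{thm:rate} requires independent subjects.

The estimator uses the constants that define the parameter class. Its guarantee
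does not transfer to the gradient-based procedure of~\cite{lerner26}. Our bounds
match in $\beta$, $\Delta$, $k$ and $\delta$ for fixed in-degree and depth, and
they show that the dependence on depth is exponential. They do not determine the
base of this exponential or the optimal dependence on $d$ and $m$.

\section{Conclusion}

The filters that are observationally equivalent to a StructGP or LP-StructGP
filter are given by its admissible orderings. In the absence of tied edges the
graph is unique, whatever the scales, noise variances and pathway filters. For
independent subjects and graphs of bounded in-degree and depth, it can be
recovered in polynomial time at the minimax rate from three visits per subject.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Analysis}

\subsection{Observational equivalence of StructGP and LP-StructGP filters}

\paragraph{Spectral notation.}
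Put $x=\omega^2/4$. The Fourier transform of $e^{-t^2/\ell}$ is
$\phi_\ell(x)=\sqrt{\pi\ell}\,e^{-\ell x}$. The transform of $H$ is thus the matrix
$M(x)$ whose row $v$ is $\sum_\ell\phi_\ell(x)s_{v,\ell}^\top$. This formula
defines $M(x)$ for all real $x$. By acyclicity,
\begin{equation}\label{eq:det}
 \det M(x)=\prod_vS_{vv}\phi_{\ell_{vv}}(x),
\end{equation}
which is a positive multiple of a single exponential. The spectral density of
$\mathbf Y_i$ is
\begin{equation}\label{eq:spec}
 c_i(x)M(x)M(x)^\top,\qquad
 c_i(x)=1+\pi\sum_a\alpha_{ia}^2\lambda_{ia}e^{-2\lambda_{ia}x}.
\end{equation}
The cross-spectral density of two subjects $i\ne i'$ is
$\big(\sum_a\widehat g_{ia}\overline{\widehat g_{i'a}}\big)MM^\top$.

We use a standard consequence of Rolle's theorem: a nontrivial real combination of
$J$ distinct real exponentials has at most $J-1$ real zeros.

\paragraph{Separation of noise and pathways.}

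\begin{lemma}\label{lem:sep}
If $\theta$ and $\theta'$ have the same law on a rich design, then
$\sigma_v=\sigma'_v$ for all $v$, and $MM^\top=M'M'^\top$ on $\R$. Conversely, if
$MM^\top=M'M'^\top$, then replacing $H$ by $H'$ in $\theta$ does not change the
law.
\end{lemma}

\begin{proof}
Let $i$ be the subject in the definition of richness, or any subject if
$\bar p=0$. By~\eqref{eq:spec}, each entry of the covariance function of
$\mathbf Y_i$ is a combination of at most $k(\bar p+1)$ exponentials in $\tau^2$.
Noise does not contribute at nonzero lags. The difference between the two models
is therefore a combination of at most $2k(\bar p+1)$ exponentials with at least
that many zeros, so it vanishes identically. Comparing the variances of single
measurements now gives $\sigma_v=\sigma_v'$.

We have shown that $c_iMM^\top=c_i'M'M'^\top$ for $x\ge0$. Taking determinants and
using~\eqref{eq:det}, we find
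\[
 \big(c_i(x)/c_i'(x)\big)^k=A_0e^{A_1x}
\]
for constants $A_0>0$ and $A_1\in\R$. The left side tends to $1$ as $x\to\infty$.
Hence $A_0=1$, $A_1=0$ and $c_i=c_i'$. It follows that $MM^\top=M'M'^\top$ for
$x\ge0$, and on all of $\R$ by analyticity.

The converse holds because all spectral and cross-spectral densities depend on $H$
only through $MM^\top$.
\end{proof}

Richness is used only in the first paragraph of this proof. It can be replaced by
any condition under which the law determines one subject's latent covariance and
the noise variances, such as the nugget-separation assumption of~\cite{lerner26}.

\paragraph{Rigidity of the spectral factor.}

\begin{proposition}[Constant change of basis]\label{prop:rigid}
If two filters satisfy $MM^\top=M'M'^\top$ on $\R$, then $H'=HQ$ for a constant
orthogonal matrix $Q$. Moreover, $s'_{v,\ell}=Q^\top s_{v,\ell}$ and
$\ell'_{vv}=\ell_{vv}$ for all $v$ and $\ell$.
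\end{proposition}

\begin{proof}
Let $Q(x)=M(x)^{-1}M'(x)$. By Cramer's rule and~\eqref{eq:det}, each entry of
$Q(x)$ is a finite real combination of real exponentials. Since $Q(x)Q(x)^\top=I$,
each entry is bounded on $\R$. Letting $x\to+\infty$ excludes positive exponents,
and letting $x\to-\infty$ excludes negative ones. Thus $Q$ is constant and
$H'=HQ$. Linear independence of the $\phi_\ell$ gives
$s'_{v,\ell}=Q^\top s_{v,\ell}$.

In particular, the $k$ vectors $s_{v,\ell'_{vv}}=Qb'_v$ are linearly independent.
In a topological order of $\G_H$ they are the rows of a triangular matrix with
diagonal entries $S_{vv}\mathbf 1\{\ell'_{vv}=\ell_{vv}\}$. None of these entries
can vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\theta'$ has the same law as $\theta$. By Lemma~\ref{lem:sep} and
Proposition~\ref{prop:rigid}, the noise variances and self-lengthscales agree,
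$H'=HQ$, and $b'_v=Q^\top b_v$. Let $\prec$ be a topological order of $\G_{H'}$,
and let $q_u$ denote column $u$ of $Q$.

The number $\ip{b_v}{q_u}$ is coordinate $u$ of $b'_v$. It vanishes for $u\succ v$
and is positive for $u=v$. These properties characterize the Gram--Schmidt basis,
so $Q=Q_\prec$. For $\ell\ne\ell_{vv}$, the block $s'_{v,\ell}$ is supported on
$\{u:u\prec v\}$. Therefore
\[
 s_{v,\ell}\in\spn\{q_u:u\prec v\}=\spn\{b_u:u\prec v\},
\]
which is (A1). The blocks of one row of $H'$ have disjoint supports, which is (A2).

Conversely, let $\prec$ be admissible. Then
\[
 (HQ_\prec)_{vu}(t)=\sum_\ell\ip{s_{v,\ell}}{q_u}\,e^{-t^2/\ell}.
\]
By (A2), this sum has at most one nonzero term. By (A1), it vanishes for
$u\succ v$, and for $u=v$ it equals $\ip{b_v}{q_v}e^{-t^2/\ell_{vv}}$, with a
positive coefficient. Thus $HQ_\prec$ is a filter. It gives the same law by
Lemma~\ref{lem:sep}.

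If $\prec$ is topological for $\G_H$, Gram--Schmidt gives $q_v=e_v$ for all $v$, so
$H'=H$. Otherwise $\G_H$ has an edge $u\to v$ with $v\prec u$, and this edge is
absent from $\G_{H'}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:suff}]
Write $H'=HQ_\prec$, so that $S'_{vv}=\ip{b_v}{q_v}$. Let $A$ be a connected
component of the undirected graph on $V$ formed by the tied edges of $H$. The
vectors $(b_v)_{v\in A}$ are supported on $A$, and all other self blocks vanish on
$A$. Gram--Schmidt therefore acts on each component separately. If $A=\{u\}$, then
$q_u=e_u$. This proves the first claim and (a).

For (c), we show by induction along $\prec$ that $q_v=e_v$. If this holds for all
$u\prec v$, then
\[
 S'_{vv}q_v=b_v-\sum_{u\prec v}\ip{b_v}{e_u}e_u .
\]
This vector has norm $S'_{vv}=S_{vv}$, and its coordinate $v$ equals $S_{vv}$.
Hence $q_v=e_v$.

For (b), compute the volume spanned by $(b_v)_{v\in A}$ in the order $\prec$ and in
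a topological order. This gives $\prod_{v\in A}S'_{vv}=\prod_{v\in A}S_{vv}$. If
$|A|\ge2$, then $A$ lies in one group, and $\sigma_v=\sigma'_v$ shows that the
positive ratio $S'_{vv}/S_{vv}$ is constant on $A$. For every component, this ratio
is therefore $1$, and (c) applies.
\end{proof}

\paragraph{Identifiability of the pathway parameters.}

\begin{proposition}\label{prop:path}
Suppose that $p\ge1$, that there are at least two subjects, and that for each
$i\ge2$ the $p^2$ sums $\lambda_{1a}+\lambda_{ib}$ are distinct. If $\theta'$ gives
the processes $(\mathbf Y_i)_i$ the same joint law as $\theta$, then $p'=p$. After
relabeling the pathways, $\alpha'_{ia}=\alpha_{ia}$, $\lambda'_{ia}=\lambda_{ia}$,
and $t'_{ia}-t_{ia}$ does not depend on $i$.
\end{proposition}

\begin{proof}
The determinant argument of Lemma~\ref{lem:sep} gives $MM^\top=M'M'^\top$ and
$c_i=c'_i$ for every $i$. For fixed $i$, the $\lambda_{ia}$ are distinct.
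By~\eqref{eq:spec}, every $\lambda'_{ib}$ equals one of them, and
\[
 \alpha_{ia}^2=\sum_{b:\,\lambda'_{ib}=\lambda_{ia}}(\alpha'_{ib})^2,
 \qquad\text{so that}\qquad
 \alpha_{ia}\le\sum_{b:\,\lambda'_{ib}=\lambda_{ia}}\alpha'_{ib}.
\]
The inequality is strict if the sum has more than one term. Both families of gates
sum to one, so every sum has exactly one term. Thus $p'=p$, and the gates and
lengthscales of each subject agree up to a permutation. Relabel so that this
permutation is the identity for subject $1$.

The cross-spectrum of subjects $1$ and $i$ determines the function
\[
 \sum_a\alpha_{1a}\alpha_{ia}\sqrt{\lambda_{1a}\lambda_{ia}}\,
 \exp\big(-(\lambda_{1a}+\lambda_{ia})\omega^2/4
 -\mathrm i\,\omega(t_{1a}-t_{ia})\big).
\]
Distinct normal characteristic functions are linearly independent, and all
coefficients are positive. Hence $\lambda_{1a}+\lambda'_{ia}$ equals
$\lambda_{1b}+\lambda_{ib}$ for some $b$. Distinctness of the sums forces $b=a$ and
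$\lambda'_{ia}=\lambda_{ia}$. The permutation for subject $i$ is therefore the
identity, and $t'_{1a}-t'_{ia}=t_{1a}-t_{ia}$.
\end{proof}

\subsection{Reversible edges and the complexity of the exact criterion}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(a)]
Let $u\to v$ be reversible, and let $P$ be the set of ancestors of $v$ other than
$u$ and $v$. By (R2), $P$ contains the parents of each of its elements. It also
contains all parents of $u$, and all parents of $v$ except $u$. Order $P$
topologically, then place $v$, then $u$, and then the remaining tasks in
topological order. For this ordering, $q_w=e_w$ for $w\notin\{u,v\}$, and
$\spn\{q_u,q_v\}=\spn\{e_u,e_v\}$.

By (R1), the non-self blocks of $u$ and $v$ are supported on $P$. For any other
task, the self blocks of its predecessors span the coordinate subspace of those
predecessors, which include its parents. Thus (A1) holds. By (R1) and (R3), at most
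one block in each row has support meeting $\{u,v\}$, so (A2) holds. The ordering is
admissible and not topological.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(b)]
Let $\mathcal E$ be the edge set, and let
$\Omega=(0,\infty)^V\times\R^{\mathcal E}$ be the set of amplitudes, with zero edge
amplitudes allowed. Fix an ordering $\prec$ that is not topological for the given
DAG. Its admissibility means that the functions
\[
 \ip{s_{v,\ell}}{q_u}\quad(u\succeq v,\ \ell\ne\ell_{vv}),\qquad
 \ip{s_{v,\ell}}{q_u}\ip{s_{v,\ell'}}{q_u}\quad(\ell\ne\ell')
\]
all vanish. They are real analytic on the connected open set $\Omega$. If $\prec$
is inadmissible at one point of $\Omega$, it is therefore admissible only on a null
set. As there are finitely many orderings, it suffices to find such a point.

Among the edges $u\to v$ with $v\prec u$, choose one whose endpoints are closest in
a fixed topological order. It satisfies (R2), because another path from $u$ to $v$
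would contain such an edge with closer endpoints. Hence (R1) or (R3) fails. In both
cases we take unit self-amplitudes and set all edge amplitudes to zero except those
named below.

If (R1) fails, take $S_{vu}=1$. Then $b_u=e_u$ is a non-self block of $v$, and
$v\prec u$ violates (A1).

If (R1) holds and (R3) fails at $w$, take $S_{vu}=S_{wu}=S_{wv}=1$. At least one of
the vectors $e_u=b_u$ and $e_v=b_v-b_u$ is a non-self block of $w$. Condition (A1)
then forces $u\prec w$. Thus $v\prec u\prec w$ and $q_v=(e_u+e_v)/\sqrt2$. The two
distinct blocks $s_{w,\ell_{wu}}$ and $s_{w,\ell_{wv}}$ both have inner product
$1/\sqrt2$ with $q_v$, which violates (A2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(c)]
An admissible ordering that is not topological certifies nonidentifiability. It
can be checked in polynomial time by unnormalized Gram--Schmidt in rational
arithmetic. Identifiability is therefore in coNP.

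For hardness we use \textsc{Exact Cover}, which is NP-complete~\cite{karp}. Given
subsets $(U_i)_{i\in\mathcal I}$ of a finite set $U$, it asks for
$\mathcal J\subseteq\mathcal I$ such that each $j\in U$ lies in $U_i$ for exactly
one $i\in\mathcal J$. Define a filter by the following table. Its rows are listed
in topological order, and the blocks in each row have disjoint supports.
\begin{center}
\begin{tabular}{llll}
\toprule
Task & Self block ($\ell=1$) & $\ell=2$ & $\ell=3$\\
\midrule
$i\in\mathcal I$ & $e_i$ & & \\
$x$ & $e_x$ & $\sum_{i\in\mathcal I}e_i$ & \\
$y$ & $e_y$ & $e_x$ & \\
$z$ & $e_z+e_y$ & & \\
$r$ & $e_r+e_z+\sum_{i\in\mathcal I}e_i$ & & \\
$w_*$ & $e_{w_*}$ & $b_r$ & $e_y$\\
$w_j$, $j\in U$ & $e_{w_j}$ & $b_z$ & $a_j:=-e_r+\sum_{i:\,j\in U_i}e_i$\\
\bottomrule
\end{tabular}
\end{center}
We show that an admissible non-topological ordering exists if and only if an exact
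cover exists.

Let $\prec$ be admissible, and suppose first that $z\prec r$. If also $z\prec y$,
then $q_z$ is proportional to $e_z+e_y$. It is orthogonal to neither $b_r$ nor
$e_y$, which violates (A2) in row $w_*$. Hence $y\prec z$. Condition (A1) gives
$i\prec x\prec y$ for all $i$. It also gives $r\prec w_*$ and $r\prec w_j$, since
$b_r$ is the only self block with a nonzero coordinate $r$. Thus $\prec$ is
topological.

Suppose next that $r\prec z$, and put $\mathcal J=\{i\in\mathcal I:r\prec i\}$.
Every predecessor $u$ of $r$ has $b_u=e_u$, so
\begin{equation}\label{eq:qr}
 q_r\ \text{ is proportional to }\ e_r+e_z+\sum_{i\in\mathcal J}e_i .
\end{equation}
Since $\ip{b_z}{q_r}\ne0$, condition (A2) in row $w_j$ gives $\ip{a_j}{q_r}=0$ for
every $j$. This says that $\mathcal J$ is an exact cover.

Conversely, given an exact cover $\mathcal J$, order the tasks as
\[
 \mathcal I\setminus\mathcal J,\quad r,\quad z,\quad\mathcal J,\quad x,\quad y,
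 \quad w_*,\quad(w_j)_{j\in U}.
\]
This ordering is not topological. It satisfies (A1), because the self blocks of
the tasks up to $y$ span all their coordinates, and because $b_i=e_i$ and
$b_x=e_x$.

We now check (A2). For $u\in\{x,w_*\}\cup\{w_j:j\in U\}$, the vector $b_u=e_u$ is
orthogonal to all other self blocks, so $q_u=e_u$. A block equal to such an $e_u$
cannot violate (A2) together with another block of its row. Only the pairs
$(b_r,e_y)$ and $(b_z,a_j)$ remain. For $i\in\mathcal I\setminus\mathcal J$, the
vector $q_i=e_i$ is orthogonal to $e_y$ and to $b_z$. By~\eqref{eq:qr}, $q_r$ is
orthogonal to $e_y$, and every later $q_u$ is orthogonal to $b_r$. This settles the
first pair. For the second pair, $q_r\perp a_j$ because $\mathcal J$ is an exact
cover. The vector $q_z$ lies in $\spn\{b_z,q_r\}$, so $q_z\perp a_j$. Every later
$q_u$ is orthogonal to $b_z$. Hence the ordering is admissible.
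\end{proof}

\subsection{Finite-sample analysis of the three-window estimator}

In this subsection, $c$ and $C$ denote positive constants that depend only on $B$,
$d$ and the windows. Their values may change from line to line.

\paragraph{Stability of a fit by one Gaussian.}

\begin{lemma}\label{lem:stab}
Let $\psi$ be any of the functions $\psi_{vw}$, and let $\Lambda\subseteq[2/B,2B]$
be a closed interval. Let $\nu$ be a finite measure on $\Lambda$ that is either
nonnegative or nonpositive. For all $a\in\R$, $L\in\Lambda$ and $f\in C^2(\Lambda)$,
\[
 \Big|\int f\,d\nu-af(L)\Big|
 \le C\|f\|_{C^2}\,\Big|\int\psi\,d\nu-a\psi(L)\Big|.
\]
\end{lemma}

\begin{proof}
For $s,z\in\R^3$, write $\mathcal V(s)=\prod_{i<j}(s_j-s_i)$. The
Harish-Chandra--Itzykson--Zuber formula~\cite{iz} states that
\[
 \det\big[e^{s_iz_j}\big]_{i,j=1}^3=\tfrac12\mathcal V(s)\mathcal V(z)
 \int e^{\tr(\diag(s)\,U\diag(z)\,U^*)}\,dU,
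\]
where $dU$ is the Haar probability measure on the $3\times3$ unitary matrices.
Take $s_i=-1/L_i$ with distinct $L_i\in[2/B,2B]$, and $z_j=\tau_j^2$ with
$\tau_j\in W_j$. The integral, $\mathcal V(z)$ and
$\mathcal V(s)/\mathcal V(L_1,L_2,L_3)$ are all at least $c$. Integrating each
$\tau_j$ against $\mu_{vw,j}$ and using multilinearity, we obtain
\[
 \det[\psi(L_1),\psi(L_2),\psi(L_3)]\big/\mathcal V(L_1,L_2,L_3)\ge c.
\]
Put $L_1=L$ and let $L_2\to L$. The cross product $\xi=\psi(L)\times\psi'(L)$ then
satisfies
\begin{equation}\label{eq:cert}
 \xi\cdot\psi(L)=0,\qquad \xi\cdot\psi(L')\ge c(L'-L)^2
 \quad\text{for all }L'\in[2/B,2B].
\end{equation}
The function $\psi$ and its first two derivatives are bounded by $C$, so
$|\xi|\le C$. Taking for $L'$ the endpoint farthest from $L$ shows that
$|\xi|\ge c$.

Let $\eta=|\int\psi\,d\nu-a\psi(L)|$. Since $\nu$ has one sign,
\eqref{eq:cert} gives
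\[
 c\int(L'-L)^2\,|\nu|(dL')\le\Big|\xi\cdot\int\psi\,d\nu\Big|\le C\eta.
\]
Because $|\xi|\ge c$, there is $\zeta\in\R^3$ with $\zeta\cdot\psi(L)=f(L)$,
$\zeta\cdot\psi'(L)=f'(L)$ and $|\zeta|\le C\|f\|_{C^2}$. By Taylor's formula,
$|f(L')-\zeta\cdot\psi(L')|\le C\|f\|_{C^2}(L'-L)^2$ on $\Lambda$. Therefore
\[
 \Big|\int f\,d\nu-af(L)\Big|
 \le|\zeta|\eta+C\|f\|_{C^2}\int(L'-L)^2\,|\nu|(dL')\le C\|f\|_{C^2}\,\eta .
 \qedhere
\]
\end{proof}

\paragraph{Propagation of the estimation error.}
On $\mathcal B$, put $\dist(h,h')=|S-S'|+|S\ell-S'\ell'|$. This quantity ignores
the lengthscale of a zero entry. Since $|S'|\,|\ell-\ell'|\le B\dist(h,h')$, we have
$|Sf(\ell)-S'f(\ell')|\le C\|f\|_{C^1}\dist(h,h')$. In particular, $\Psi_{vw}$ is
$C$-Lipschitz for $\dist$ in each argument, and so is
$h\mapsto S^2\sqrt{\pi\ell/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
There are at most $4k^2$ statistics $\widehat y_{vw,j}$ and $\widehat y_{v,0}$. Each
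is an average of $n$ independent products of two centered Gaussian variables with
variance at most $C$. Such products are sub-exponential. By Bernstein's
inequality~\cite[Lemma~2.7.7 and Theorem~2.8.1]{vershynin}, each statistic deviates
from its mean by more than $t$ with probability at most $2e^{-cn\min(t,t^2)}$.
Since $n\ge\log(k/\delta)$, with probability at least $1-\delta$ all deviations are
at most
\[
 \varepsilon=C\sqrt{\log(k/\delta)/n}.
\]
We take $\varepsilon\ge n^{-1/2}$ and work on this event.

Consider a round that starts with the set $R$. Assume that every column
$u\notin R$ has been estimated with the correct support, and that
$\dist(\widehat h_{vu},h_{vu})\le E$ for $v\in R$, where $E\ge\varepsilon$. We prove
the following claim, for a suitable $\kappa$ and for $E\le c\gamma$. The round
removes exactly the roots of the graph induced on $R$, and it estimates their
columns with the correct support and with error at most $C_1E$.

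Let $z_{vw}=\sum_{u\in R}\Psi_{vw}(h_{vu},h_{wu})$. The sum subtracted in Step~1 has
at most $d$ nonzero terms, so
\begin{equation}\label{eq:res}
 |\widehat z_{vw}-z_{vw}|\le CE .
\end{equation}
Apply Lemma~\ref{lem:stab} to the nonnegative measure with mass
$\sqrt\pi S_{vu}^2\ell_{vu}$ at $2\ell_{vu}$ for each $u\in R$. Take
$a=\sqrt\pi\widehat S_{vv}^2\widehat\ell_{vv}$, $L=2\widehat\ell_{vv}$ and the test
function $L'\mapsto2f(L'/2)/(\sqrt\pi L')$. For all $v\in R$ and
$f\in C^2([1/B,B])$, this gives
\begin{equation}\label{eq:mom}
 \Big|\sum_{u\in R}S_{vu}^2f(\ell_{vu})-\widehat S_{vv}^2f(\widehat\ell_{vv})\Big|
 \le C\|f\|_{C^2}(T_v+E).
\end{equation}

\emph{Roots pass Step 2.}
If $r$ is a root of the induced graph, then $z_{rr}=\Psi_{rr}(h_{rr},h_{rr})$.
Using~\eqref{eq:res} and the grid point nearest to $h_{rr}$, we get $T_r\le CE$.
This is at most $\kappa\gamma$ once $E\le c\kappa\gamma$. Now use~\eqref{eq:mom}
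with $f=1$ and with $f(\ell)=\ell$. Since $S_{rr}$ and $\widehat S_{rr}$ are at
least $1/B$, we obtain $\dist(\widehat h_{rr},h_{rr})\le CE$.

\emph{Other tasks are rejected in $\Theta_{\rm gap}$.}
Suppose that $v$ has a parent $u\in R$. With
$f(\ell)=(\ell-\widehat\ell_{vv})^2$, inequality~\eqref{eq:mom} gives
\[
 C(T_v+E)\ge\frac{\beta^2}{B^2}
 \big[(\ell_{vv}-\widehat\ell_{vv})^2+(\ell_{vu}-\widehat\ell_{vv})^2\big]
 \ge\frac{\gamma}{2B^2}.
\]
If $\kappa$ is small and $E\le\kappa\gamma$, this forces $T_v>\kappa\gamma$.

\emph{Other tasks are rejected in $\Theta_{\rm sh}$.}
We have
$\mathbb E\,\widehat y_{v,0}=\sigma^2S_{vv}^2+\sum_uS_{vu}^2\sqrt{\pi\ell_{vu}/2}$.
Using~\eqref{eq:mom} with $f(\ell)=\sqrt{\pi\ell/2}$ and with $f=1$, we find
\[
 |\widehat\rho_v-\rho_v|\le C(T_v+E),\qquad
 \rho_v:=\frac{\sigma^2S_{vv}^2}{\sum_{u\in R}S_{vu}^2}.
\]
For a root, $\rho_v=\sigma^2$. For any other task,
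\[
 \sigma^2-\rho_v\ge\frac{\sigma^2\beta^2}{S_{vv}^2+\beta^2}\ge\frac{\beta^2}{2B^4}.
\]
If $\kappa$ is small and $E\le\kappa\gamma$, every task that passes Step~2 has
$|\widehat\rho_v-\rho_v|<\beta^2/(8B^4)$. At least one root exists, and it passes
Step~2. Step~3 therefore keeps exactly the roots.

\emph{Estimation of the columns.}
For a root $r$ and $v\in R\setminus R_0$, we have $z_{vr}=\Psi_{vr}(h_{vr},h_{rr})$.
By~\eqref{eq:res}, the Lipschitz property and the choice of $\widehat h_{vr}$,
before thresholding,
\[
 |\Psi_{vr}(\widehat h_{vr},h_{rr})-\Psi_{vr}(h_{vr},h_{rr})|\le CE.
\]
Apply Lemma~\ref{lem:stab} on $\Lambda=\ell_{rr}+[1/B,B]$ to the single mass
$S_{vr}S_{rr}\sqrt{\pi\ell_{vr}\ell_{rr}}$ at $\ell_{vr}+\ell_{rr}$, with the test
functions $L'\mapsto(L'-\ell_{rr})^{\pm1/2}$. This yields
$\dist(\widehat h_{vr},h_{vr})\le CE$. For $E\le c\gamma$ the bound is less than
$\beta/2$, so the threshold in Step~4 decides correctly. Thresholding does not
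increase the error. There is no edge from $r$ to another current root or to a task
removed earlier, since those tasks were roots while $r$ was present. This proves
the claim.

The first round starts with $E=\varepsilon$, and at most $D+1$ rounds are needed.
Taking $C_1\ge1$, we conclude that the output is $\G_H$ whenever
$C_1^{D}\varepsilon\le c\gamma$. The assumed lower bound on $n$ implies this
inequality.
\end{proof}

\subsection{Lower bounds on the cohort size}

\paragraph{Two standard inequalities.}
Let $P_0$ and $P_1$ be centered Gaussian laws with covariances
$\Sigma_0,\Sigma_1\succeq\lambda I$. Then
\begin{equation}\label{eq:kl}
 \KL(P_0\|P_1)+\KL(P_1\|P_0)
 =\tfrac12\big\|\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_0^{-1/2}\big\|_F^2
 \le\frac{\|\Sigma_0-\Sigma_1\|_F^2}{2\lambda^2}.
\end{equation}
By the Bretagnolle--Huber inequality~\cite[Lemma~2.6]{tsybakov}, the average of the
two error probabilities of any test between $P_0$ and $P_1$ is at least
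$\frac14e^{-\KL(P_0\|P_1)}$.

\paragraph{Orientation of a weak edge.}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
We construct a standardized model on two tasks, with the edge $1\to2$, and compare
it with the model obtained by exchanging the two task labels. The exchange
reverses the edge and leaves the cross-covariance unchanged.

For $\Theta_{\rm gap}$, take $\sigma_1=\sigma_2=1$ and
\[
 S_{21}=\beta,\quad \ell_{22}=1,\quad \ell_{21}=1+\Delta,\quad
 \varrho=\beta^2\sqrt{\pi\ell_{21}/2},\quad
 \frac1{\ell_{11}}=1-\varrho+\frac{\varrho}{1+\Delta}.
\]
Choose $S_{11}$ and $S_{22}$ so that $K_{11}(0)=K_{22}(0)=1$. As
$\varrho\le1.6\beta^2\le0.4$, both amplitudes lie in $[1/2,1]$. With
$f(s)=e^{-s\tau^2/2}$,
\[
 K_{11}(\tau)=f(1/\ell_{11}),\qquad
 K_{22}(\tau)=(1-\varrho)f(1)+\varrho f\big(1/(1+\Delta)\big).
\]
On $[1/2,1]$ we have $0\le f''\le16/e^2$ for every $\tau$. Expanding $f$ about
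$1/\ell_{11}$, the linear terms cancel, and
\[
 |K_{22}(\tau)-K_{11}(\tau)|\le(8/e^2)\varrho\Delta^2\le2\gamma .
\]

For $\Theta_{\rm sh}$, take all lengthscales equal to $1$ and
\[
 S_{21}=\beta,\qquad S_{11}^2=\sqrt{2/\pi},\qquad S_{22}^2=S_{11}^2-\beta^2,\qquad
 \sigma_v=S_{vv}.
\]
Then $K_{11}=K_{22}$, and the two noise variances differ by $\gamma$.

In both cases the noise variances are at least $1/4$. Exchanging the labels changes
at most $2m^2$ entries of each subject's covariance matrix, each by at most
$2\gamma$. By~\eqref{eq:kl}, the divergence for $N$ subjects is at most
$\mathcal K=64Nm^2\gamma^2$.

Now form $\lfloor k/2\rfloor\ge k/3$ independent pairs of this kind, and add an
isolated task if $k$ is odd. Orient the pairs independently and uniformly at
random. The posterior law of the orientations is a product. The probability that
an estimator orients all pairs correctly is therefore at most
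\[
 \big(1-\tfrac14e^{-\mathcal K}\big)^{k/3}\le\exp\big(-ke^{-\mathcal K}/12\big).
\]
This must be at least $1-\delta\ge e^{-2\delta}$. Hence
$\mathcal K\ge\log(k/(24\delta))$.
\end{proof}

\paragraph{Amplification along a deep graph.}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
Arrange $2D+2$ tasks in layers $0,\dots,D$, with two tasks in each layer. Any
further tasks are isolated. Take $S_{vv}=\ell_{vv}=\sigma_v=1$ for all $v$. Put
\[
 J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \eta_j=2^{j-D},\qquad
 P_j^\pm=(1\mp\eta_j)I+(1\pm\eta_j)J .
\]
We define two filters $H^+$ and $H^-$ as follows.
\begin{itemize}
 \item For $j\ge1$, the edges from layer $j-1$ to layer $j$ have amplitude matrix
 $P_j^\pm$. Their lengthscale is $L_j=2$ for odd $j$ and $L_j=3/2$ for even $j$.
 \item For $j\ge2$, the edges from layer $j-2$ to layer $j$ have lengthscale
 $L_j^*=1+L_j-L_{j-1}\in\{1/2,3/2\}$. Their amplitude matrix is $2\zeta_jJ$, where
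 $\zeta_j=\big(L_j/(L_j^*L_{j-1})\big)^{1/2}\in\{\sqrt{3/2},\sqrt{8/9}\}$.
\end{itemize}
Both graphs have in-degree at most $3$ and depth at most $D$. All nonzero edge
amplitudes have absolute value in $[1/2,\sqrt6]$, and all edge lengthscales differ
from $1$ by at least $1/2$. Both parameters therefore belong to
$\Theta_{\rm gap}\cap\Theta_{\rm sh}$. The graphs differ, since $P_D^+=2J$ and
$P_D^-=2I$.

We compare the $2\times2$ submatrices of $MM^\top$ indexed by pairs of layers. The
diagonal ones agree, because $P_j^\pm(P_j^\pm)^\top=(2+2\eta_j^2)I$. Those for
layers at distance two or more do not involve any $P_j^\pm$. For $j\ge2$ we have
$\zeta_j\phi_{L_j^*}\phi_{L_{j-1}}=\phi_{L_j}\phi_1$ and $\eta_j=2\eta_{j-1}$. The
submatrix $(j,j-1)$ is therefore
\[
 \big(P_j^\pm+2J(P_{j-1}^\pm)^\top\big)\phi_{L_j}\phi_1=3(I+J)\phi_{L_j}\phi_1
\]
in both models. The models thus differ only in the covariance between layers $0$
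and $1$. By~\eqref{eq:cov}, each such covariance differs by at most
$2\eta_1\sqrt{2\pi/3}\le3\eta_1$.

At most $8m^2$ entries of a subject's covariance matrix are affected.
By~\eqref{eq:kl} with $\lambda=1$, the divergence for $N$ subjects is at most
$36Nm^2\eta_1^2=144Nm^24^{-D}$. The Bretagnolle--Huber inequality gives
$\delta\ge\frac14\exp(-144Nm^24^{-D})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:visits}]
With three visits, take the three lags as windows. The design is $N$-covering and
has $m=3$, so parts (a) and (b) of Theorem~\ref{thm:rate} apply. They match, because
$\log(k/(24\delta))$ and $\log(k/\delta)$ are of the same order for $k\ge2$ and
$\delta\le1/24$.

With two visits at lag $\tau>0$, take the two-task model used for $\Theta_{\rm gap}$
in the proof of Theorem~\ref{thm:rate}(b). Since $K_{22}(\tau)$ is a convex
combination of $f(1)$ and $f(1/(1+\Delta))$, we can instead choose
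$\ell_{11}\in[1,1+\Delta]$ and $S_{11}$ so that $K_{11}(0)=1$ and
$K_{11}(\tau)=K_{22}(\tau)$. Exchanging the labels then reverses the edge without
changing the observation law. Adding isolated tasks covers every $k\ge2$.
\end{proof}

\end{document}
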